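# High-SNR Capacity of the Binary-Input Filtered Gaussian Channel with a Limited Sign Transition Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bipolar signaling through a linear filter followed by Additive White Gaussian Noise (AWGN), when each codeword may average at most $r$ sign changes per second. For every square-integrable filter, and every $r$ below the two-sided width of its passband, we determine the capacity up to a term that vanishes at high SNR. The formula is explicit except for a power factor, which is given by the growth rate of a Gram-determinant integral. This factor always lies between $4/\pi^2$ and $2/\pi$, a range of 0.33 bit per transition, and neither constant can be improved. When a minimal inter-transition time is imposed instead, we obtain the high-SNR capacity in closed form, for filters with a lower semicontinuous magnitude response and a positive folded spectrum.

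## I. Introduction and Problem Definition

We consider a transmitter that can only switch between the levels $\pm\sqrt P$, and whose signal is filtered before noise is added. Ozarow, Wyner and Ziv (OWZ) [1] studied this model for magnetic recording. It also describes one-bit converters and switching amplifiers, in which every transition has a cost.

Peleg, Michaeli and Shamai [2] therefore judged their schemes by two figures, the information rate and the Sign Transition Rate (STR), and improved on OWZ in both. This raises the question of the best trade-off between the two. We answer it at high SNR, for an arbitrary filter, whenever the STR is below the number of signal dimensions per second that the filter passes.

After division by $\sqrt P$, the channel output is
$$y(t)=z(t)+\sigma w(t),\qquad z=h*x,\qquad \sigma^2=\frac{N_0}{2P}, \tag{1}$$
where $w$ is white Gaussian noise of unit two-sided spectral density. A codeword $x$ equals $\pm1$ on $[0,L]$ and zero elsewhere, and the receiver observes all of $y$. The impulse response $h\in L^2(\mathbb R)$ is real and nonzero, with frequency response $H$. Let $W\in(0,\infty]$ be the measure of $\{f:H(f)\ne0\}$. For the brick-wall filter of bandwidth $B$, this is the Nyquist rate $2B=1/T$.

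Capacity is the supremum of the rates, in nats per second, that are achievable with vanishing error probability as $L\to\infty$. We denote it by $C(r)$ when every codeword has at most $rL$ transitions, and by $C_g$ when successive transitions are at least $T_g$ apart.

Our main result is that, for fixed $0<r<W$ and $\sigma\to0$,
$$C(r)=\frac r2\log\frac{\gamma(r)}{r\sigma^2}+\frac12\Phi(r)+o(1), \tag{2}$$
where
$$\Phi(r)=\inf_{\lambda>0}\Big[\int_{\mathbb R}\log\big(1+\lambda|H(f)|^2\big)\,df-r\log\lambda\Big]. \tag{3}$$
The power factor $\gamma(r)$ is specified exactly in (9) below, and $4/\pi^2\le\gamma(r)\le2/\pi$ for every filter. Band-pass filters and filters with spectral nulls are included. Under a further condition on the filter we also find $C_g$.

Logarithms are natural, bold letters denote vectors or point sets, and $\tau=\sqrt{2\pi e}\,\sigma$. For the brick-wall filter the SNR is $\rho=P/(N_0B)$.

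## II. Known Performance Bounds

Most earlier bounds concern the brick-wall filter with no STR limit, and have the form $\frac12\log(1+\gamma\rho)$ per Nyquist interval. OWZ achieved $\gamma=0.1753$ with unbounded STR. The best scheme in [2] achieves $0.2586$ at STR $2B$. Its analysis uses the Jacobian of the map from transition times to output samples.

Mahvari, Kramer and Shamai [3] showed that, at STR $2B$, the entropy of the noiseless output is maximized by a density proportional to this Jacobian. They computed $\gamma\approx0.4039$ and suggested the limit $4/\pi^2$. On the converse side, Shamai and Bar-David [4] proved $\gamma\le0.9337$, and the refinement quoted in [3] is $0.9259$.

Chayat and Shamai [5] treated a minimal inter-transition time. Without a filter they found growth like $T_g^{-1}\log(\mathrm{SNR}/\log\mathrm{SNR})$, and with mild filtering they gave lower bounds. We know of no earlier bounds that meet to within $o(1)$ for a general filter under either constraint.

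Our input density is the Jeffreys prior of the transition times, which extends the density of [3]. In a regular model with a fixed number of parameters, its optimality is classical [6]. Here the number of parameters tends to infinity before the noise tends to zero. Also, the invertibility argument of [2] counts sign changes and needs a low-pass filter, so we replace it by a different argument.

## III. New Bounds and Achievable Schemes

The main results are Propositions 1 and 2 at the end of this section. We first measure the volume of the signal set. We then derive an upper bound on capacity and a scheme that meets it.

### A. Volume of the signal set

Write $h_s=h(\cdot-s)$. Let $z(\mathbf t)$ be the filtered signal when $x$ starts at $+1$ and switches at $\mathbf t=(t_1<\dots<t_m)$. Its derivative $A_{\mathbf t}:\mathbb R^m\to L^2$ has columns $2(-1)^{j-1}h_{t_j}$, and this formula extends $z$ to all of $\mathbb R^m$. The volume element is
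$$J(\mathbf t)=2^m\|h_{t_1}\wedge\dots\wedge h_{t_m}\|=2^m\sqrt{\det G(\mathbf t)},\qquad G_{ij}=\langle h_{t_i},h_{t_j}\rangle . \tag{4}$$
It depends on the filter only through $|H|$. It is positive, because a nonzero exponential sum cannot vanish on a set of positive measure. Thus finitely many distinct translates of $h$ are linearly independent.

For bounded $U\subset\mathbb R$, let $V_m(U)$ be the integral of $J$ over the ordered $m$-tuples in $U$, with $V_0=1$. Put
$$\Xi(U,\lambda)=\sum_m\lambda^mV_m(U).$$
The default set is $U=[0,L]$. The same definitions apply to any bounded measurable family of vectors $k_s$ in place of $h_s$.

We use two facts from convex geometry. If the $k_s$ lie in a finite-dimensional space, then $V_m(U)$ is the $m$th intrinsic volume of the zonoid
$$\Big\{\int_Ux(s)k_s\,ds:\ |x|\le1\Big\}$$
[7, Sec. 5.3]. Also, intrinsic volumes satisfy $V_m^2\ge V_{m-1}V_{m+1}$ [8]. Projecting onto increasing subspaces extends this log-concavity to $L^2$.

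From (4),
$$J(\mathbf t\cup\mathbf t')\le J(\mathbf t)J(\mathbf t'),\qquad J(\mathbf t)\le(2\|h\|)^m. \tag{5}$$
If $\|h_s-k_s\|\le\omega$ on $U$, expanding the wedge product gives $J_h(\mathbf t)\le\sum_{\mathbf s\subset\mathbf t}J_k(\mathbf s)(2\omega)^{|\mathbf t\setminus\mathbf s|}$. Integration yields
$$\Xi_h(U,\lambda)\le e^{2\lambda\omega|U|}\,\Xi_k(U,\lambda). \tag{6}$$

By (5), $\log\Xi$ is subadditive in $L$, a property also exploited for intrinsic volumes in [9]. We may therefore define
$$p(\lambda)=\lim_{L\to\infty}\frac{\log\Xi}{L}=\inf_L\frac{\log\Xi}{L},\qquad v(r)=\inf_{\lambda>0}\,[p(\lambda)-r\log\lambda]. \tag{7}$$
For two filters $h$ and $k$, (6) gives
$$|p_h(\lambda)-p_k(\lambda)|\le2\lambda\|h-k\|. \tag{8}$$
The power factor is defined by
$$v(r)=\frac r2\log\frac{2\pi e\,\gamma(r)}{r}+\frac12\Phi(r). \tag{9}$$

**Lemma 1.** *Let $0<r<W$. Then $4/\pi^2\le\gamma(r)\le2/\pi$ and $v(r)=\lim L^{-1}\log V_{\lfloor rL\rfloor}$. If filters $h^{(k)}$ tend to $h$ in $L^2$, their values of $v(r)$ tend to that of $h$.*

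*Proof.* Call a function $\phi$ coercive at $r$ if $\phi(\lambda)-r\log\lambda\to\infty$ as $\lambda\to0$ and as $\lambda\to\infty$. The integral in (3) is coercive at every $0<r<W$. We use two elementary facts.

(a) Suppose the $\phi_k$ are convex in $\log\lambda$ and converge pointwise to a $\phi$ that is coercive at $r$. If $r_k\to r$, then $\inf(\phi_k-r_k\log\lambda)\to\inf(\phi-r\log\lambda)$. Indeed, convergence is locally uniform and the minimizers stay in a compact set.

(b) Suppose $a_m(L)>0$ is log-concave in $m$, with $a_0=1$ and $a_m\le(KL)^m/m!$. If $L^{-1}\log\sum\lambda^ma_m$ converges to a $\phi$ that is coercive at $r$, then $L^{-1}\log a_{\lfloor rL\rfloor}\to\inf(\phi-r\log\lambda)$. This follows from (a), since the sum is within a factor $O(L)$ of its largest term and $a_m=\inf_\lambda\lambda^{-m}\max_j\lambda^ja_j$.

First let $h$ be smooth and supported in an interval of length $\ell$. Periodize it with period $L$, and mark the resulting quantities by $\circ$. The Gram matrices are unchanged on $[0,L-\ell]$. By (5), therefore, $L^{-1}\log\Xi^\circ\to p$.

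Let $\varphi_i$ be the real orthonormal Fourier basis, and let $g_i$ be the value of $|H|^2$ at the frequency of $\varphi_i$. The Cauchy–Binet formula gives
$$J^\circ(\mathbf t)^2=\sum_{|S|=m}\Big(\prod_{i\in S}g_i\Big)J_S(\mathbf t)^2,\qquad J_S=2^m\big|\det[\varphi_i(t_j)]_{i\in S,\,j\le m}\big| .$$
Let $e_m$ be the $m$th elementary symmetric function of the $g_i$. Let $e_m'$ be the same with frequency zero omitted. We claim that
$$\frac{(8L/\pi)^m}{m!}\,e'_m\le (V_m^\circ)^2\le\frac{(4L)^m}{m!}\,e_m. \tag{10}$$
The upper bound is Cauchy–Schwarz, since $\int J_S^2=4^m$. By Minkowski's integral inequality, the lower bound follows if
$$\int J_S\ge\frac{(8L/\pi)^{m/2}}{\sqrt{m!}} \tag{11}$$
for each $S$ that omits frequency zero. The left side is the volume of the set of $S$-coordinates of all functions with $|x|\le1$.

To prove (11) we use Schur's algorithm [10, Sec. 1.3]; compare the volume calculation in [11]. Take a finitely supported sequence $\alpha_1,\alpha_2,\dots$ in the open unit disc. The algorithm gives a function $F$, analytic with $|F|<1$ on the closed disc and $F(0)=0$, whose $l$th Taylor coefficient is
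$$\alpha_l\prod_{j<l}(1-|\alpha_j|^2)+\text{a smooth function of }\alpha_1,\dots,\alpha_{l-1}.$$
The coefficients of $\arctan F$ have the same form. The function $x(t)=\frac4\pi\operatorname{Re}\arctan F(e^{2\pi it/L})$ satisfies $|x|\le1$.

Leave $\operatorname{Re}\alpha_l$ free if $S$ contains the $l$th cosine, and $\operatorname{Im}\alpha_l$ free if it contains the $l$th sine. Set all other parts to zero. The map from the free parameters to the $S$-coordinates of $x$ is triangular and injective. Its Jacobian is
$$(8L/\pi^2)^{m/2}\prod_l(1-|\alpha_l|^2)^{n_l},$$
where $n_l$ counts the members of $S$ with harmonic number above $l$. The integral of $(1-|\alpha|^2)^n$ is $\pi/(n+1)$ over the disc, and at least $\sqrt{\pi/(n+1)}$ over a diameter. So the product integrates to at least $\pi^{m/2}/\sqrt{m!}$, which proves (11).

By Newton's inequalities and (b), both $L^{-1}\log e_{\lfloor rL\rfloor}$ and $L^{-1}\log e'_{\lfloor rL\rfloor}$ tend to $\Phi(r)$. Hence (10) gives, for all $0<r<W$,
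$$p(\lambda)\ge r\log\lambda+\frac r2\log\frac{8e}{\pi r}+\frac12\Phi(r). \tag{12}$$
Together with $p\ge0$, this makes $p$ coercive at every such $r$. Now (b) and (10) give both bounds on $\gamma$.

Approximate a general $h$ in $L^2$ by smooth compactly supported filters. By (8) and (a), inequality (12) passes to the limit for every $r<W$, so $p$ is again coercive. Then (a) gives the continuity of $v$ in the filter, and with it the bounds on $\gamma$. Finally, (b) gives the limit formula. ∎

### B. Upper bound

The next inequality reduces in one dimension to McKellips' bound [12]. With $2\pi$ in place of $2\pi e$, its right side is the minimax regret studied in [13]. That weaker version would miss the constant in (2).

**Lemma 2.** *If $x$ is deterministic outside $U$ and $|x|\le1$ on $U$, then $I(x;y)\le\log\Xi(U,1/\tau)$.*

*Proof.* Project the output onto $n$ dimensions. This gives $Y=Z+\sigma N$, with $N$ standard Gaussian and $Z$ in a translated zonoid $\mathcal K$.

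Let $d$ be the distance to $\mathcal K$. Put $\nu=\nabla(d^2/2)$, so that $u-\nu(u)$ is the point of $\mathcal K$ nearest to $u$. The map $\nu$ is Lipschitz, and its derivative is almost everywhere symmetric with eigenvalues in $[0,1]$. Gaussian integration by parts and convexity of $\mathcal K$ give
$$\sigma^2E\operatorname{div}\nu(Y)=E\langle Y-Z,\nu(Y)\rangle\ge E\,d(Y)^2.$$

The map $\Psi(u)=u+(\sqrt e-1)\nu(u)$ is bi-Lipschitz and satisfies $d(\Psi(u))=\sqrt e\,d(u)$. For $s\in[0,1]$ we have $\log(1+(\sqrt e-1)s)\ge s/2$. Hence the differential entropies satisfy
$$\mathsf h(\Psi(Y))\ge\mathsf h(Y)+\tfrac12E\operatorname{div}\nu(Y)\ge\mathsf h(Y)+\frac{E\,d(Y)^2}{2\sigma^2}.$$
On the other hand, nonnegativity of relative entropy gives
$$\mathsf h(\Psi(Y))\le\log\int e^{-\pi d(u)^2/\tau^2}du+\frac{E\,d(Y)^2}{2\sigma^2}.$$
By Steiner's formula [7], the integral equals $\sum_j\tau^{n-j}V_j(\mathcal K)$. Subtract the noise entropy $n\log\tau$. Projection does not increase $J$, so letting $n\to\infty$ proves the lemma. ∎

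**Lemma 3.** *For every $r>0$, $\limsup_{\sigma\to0}[C(r)+r\log\tau]\le v(r)$.*

*Proof.* Fix $M>0$ and $\lambda>0$, and cover $[0,L]$ by slots of length $M\tau$. Mark a slot 0 if it holds no transition, 1 if it holds an odd number, and 2 otherwise. The *label* of a codeword consists of these marks and the initial sign. It determines $x$ outside the set $\mathcal O$ of occupied slots.

Let $I_\Lambda$ be the mutual information given the label $\Lambda$. Revealing the label costs at most its entropy, so
$$e^{I(x;y)}\le\sum_\Lambda e^{I_\Lambda}.$$
Choose a point $a_i$ in each slot, and put $\omega=\sup_{|s|\le M\tau}\|h_s-h\|$. Note that $\omega\to0$ with $\sigma$. Apply Lemma 2, and then (6) with $k_s=h_{a_i}$ on slot $i$. This gives
$$e^{I_\Lambda}\le e^{2M\omega|\mathcal O|}\sum_{S\subset\mathcal O}M^{|S|}J(\mathbf a_S). \tag{13}$$
Average over independent uniform choices of the $a_i$. Then $(M\tau)^{|S|}J(\mathbf a_S)$ becomes the integral of $J$ over the product of the slots in $S$.

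The marks sum to some $n\le rL$. When $\lambda\tau\le1$, we may therefore multiply the right side of (13) by $(\lambda\tau)^{n-rL}\ge1$. Bound $|\mathcal O|$ by $rL$, and then sum over all marks with $S$ fixed. A slot outside $S$ contributes $1+\lambda\tau+(\lambda\tau)^2\le e^{2\lambda\tau}$. A slot in $S$ contributes at most $\lambda\tau e^{2\lambda\tau}$. Thus
$$e^{I(x;y)}\le2(\lambda\tau)^{-rL}\,e^{2M\omega rL+2\lambda(L/M+\tau)}\;\Xi([0,L+M\tau],\lambda).$$
By Fano's inequality,
$$C(r)+r\log\tau\le p(\lambda)-r\log\lambda+2M\omega r+2\lambda/M.$$
Let $\sigma\to0$, then let $M\to\infty$, and finally minimize over $\lambda$. ∎

### C. The achievable scheme

We draw the transition times with density proportional to $J$ on a suitable set $\mathcal G$. The receiver first locates the transitions roughly and then performs a linear test.

In this subsection $H$ is bounded and has bounded support. Call $\mathbf t$ *$c$-stable* if $G(\mathbf t)\succeq c^2I$. The points of a stable set are at least $\sqrt2\,c/\|h'\|$ apart. We write $c_1$ for constants that depend only on $h$, $c$ and an upper bound on $r$.

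For $f\in L^2$, the function $F(s)=\langle f,h_s\rangle$ is entire, and $F$, $F'$ and $F''$ have $L^2$ norms $O(\|f\|)$. Hence
$$\sum_{n\in\mathbb Z}\sup_{[n,n+1]}\big(|F|^2+|F'|^2\big)\le c_1\|f\|^2. \tag{14}$$
By duality, for stable $\mathbf t$ and $\|\mathbf t'-\mathbf t\|_\infty\le1$,
$$\|A_{\mathbf t}\|\le c_1,\qquad\|A_{\mathbf t'}-A_{\mathbf t}\|\le c_1\|\mathbf t'-\mathbf t\|_\infty. \tag{15}$$

Let $\Pi_{\mathbf t}$ be the orthogonal projection onto the range of $A_{\mathbf t}$. Let $\eta>0$ be small in terms of $h$, $c$ and $r$. For a grid point $\mathbf b\in(\eta\mathbb Z)^m$, put $Q_{\mathbf b}=\{\mathbf t:\|\mathbf t-\mathbf b\|_\infty\le3\eta\}$. If this cube contains a stable set, (15) has three consequences on the cube:

- Both $z$ and $\Pi_{\mathbf b}z$ are bi-Lipschitz, with constants $c_1$.
- $\|\Pi_{\mathbf t}-\Pi_{\mathbf b}\|\le c_1\eta$.
- The Jacobian of $\Pi_{\mathbf b}z$ is at least $(1-c_1\eta)^mJ(\mathbf t)$.

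**Lemma 4.** *For each $L$, let $\mathcal G$ be a set of $c$-stable $m$-tuples in $[0,L]$, where $m=\lfloor rL\rfloor$. Draw $\mathbf t$ with density proportional to $J$ on $\mathcal G$. Suppose the receiver can form from $y$ a list of at most $e^{\varepsilon L}$ grid points such that, with probability tending to one, $\mathbf t\in Q_{\mathbf b}$ for a listed $\mathbf b$. Then codes drawn from $\mathcal G$ achieve every rate below*
$$r\log\frac1\tau+\liminf_{L\to\infty}\frac1L\log\int_{\mathcal G}J-\varepsilon-c_1\eta .$$

*Proof.* Draw the codewords independently, and discard listed cubes that miss $\mathcal G$. Accept a codeword $\mathbf t'$ if, for some listed $\mathbf b$,
$$\mathbf t'\in Q_{\mathbf b},\qquad\|\Pi_{\mathbf b}(y-z(\mathbf t'))\|\le(1+c_1\eta)\sigma\sqrt m .$$

For the transmitted $\mathbf t$, we have $\|\Pi_{\mathbf t}w\|\le(1+\eta)\sqrt m$ with probability tending to one. At most $7^m$ cubes contain $\mathbf t$. For each of them, $\Pi_{\mathbf b}-\Pi_{\mathbf t}$ has rank at most $2m$, so Gaussian concentration gives
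$$\Pr\big\{\|(\Pi_{\mathbf b}-\Pi_{\mathbf t})w\|>5\sqrt m\,\|\Pi_{\mathbf b}-\Pi_{\mathbf t}\|\big\}\le e^{-6m}.$$
By the union bound, $\mathbf t$ is accepted with probability tending to one.

An $m$-dimensional ball of radius $\sigma\sqrt m$ has volume at most $\tau^m$. Changing variables in each listed cube shows that an independent codeword is accepted with probability at most
$$e^{(\varepsilon+c_1\eta)L}\,\tau^m\Big/\int_{\mathcal G}J.$$
A union bound over the codebook finishes the proof. ∎

To obtain the list, we must prevent a transition at a wrong place from being imitated by small shifts of the other transitions. Call a time $s$ *$(\eta,\xi)$-ambiguous* for $\mathbf t$ if
$$\operatorname{dist}(s,\mathbf t)\ge\eta\quad\text{and}\quad\|h_s-\Pi_{\mathbf t}h_s\|\le\xi .$$
Deleting a few transitions at random removes almost all such times.

**Lemma 5.** *Fix $c,\eta>0$ and $0<q<1$. Delete the points of a finite $c$-stable set independently with probability $q$. The probability that a given unit interval contains an $(\eta,\xi)$-ambiguous time for the remaining set tends to zero with $\xi$, uniformly in the set and the interval.*

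*Proof.* Suppose not. After translation, there are stable sets $\mathbf t^{(k)}$ and numbers $\xi_k\to0$ for which the probability for $[0,1]$ stays above some $p_0>0$.

Index the points in increasing order by $j\in\mathbb Z$, with $t_{-1}<0\le t_0$, and place absent points at $\pm\infty$. Along a subsequence, each $t_j^{(k)}$ converges to some $t_j\in[-\infty,\infty]$. The finite limits form a possibly infinite stable set $\mathbf t^\infty$.

Use the same deletion coin for index $j$ for all $k$. With probability at least $p_0$, ambiguous times $s_k\in[0,1]$ exist for infinitely many $k$. Fix such an outcome. By stability, the coefficient sequences of the projections of $h_{s_k}$ are bounded in $\ell^2$. Pass to a subsequence on which they converge weakly and $s_k\to s$.

By (14), the sequences $(\langle f,h_{t_j^{(k)}}\rangle)_j$ converge in $\ell^2$ for every $f$, where $h_{\pm\infty}=0$. Therefore
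$$h_s=\sum_{j\text{ kept}}a_jh_{t_j},\qquad\mathbf a\in\ell^2, \tag{16}$$
and $s$ is not a kept point.

We show that this has probability zero. By stability, expansions in the $h_{t_j}$, $t_j\in\mathbf t^\infty$, are unique. So $s\notin\mathbf t^\infty$. By finite linear independence, infinitely many terms of (16) are then nonzero. In particular $\mathbf t^\infty$ is infinite, and almost surely some point $t_i$ of it is deleted.

For each $t_i\in\mathbf t^\infty$, choose $f_i$ orthogonal to all $h_{t_j}$ with $j\ne i$, but not to $h_{t_i}$. If $t_i$ is deleted, (16) makes $s$ a zero of the nonzero entire function $\langle f_i,h_s\rangle$. Thus $s$ belongs to a countable set that does not depend on the coins. For each member of that set, (16) requires a fixed infinite set of indices to be kept. This has probability zero, a contradiction. ∎

Now put $m=\lfloor rL\rfloor$. Let $\mathcal G$ consist of the $c$-stable $m$-tuples in $[0,L]$ whose $(\eta,\xi)$-ambiguous times in $[0,L]$ meet at most $\eta^2L$ of the intervals $[n,n+1]$.

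**Lemma 6.** *Let $0<r<W$ and $\varepsilon>0$. There is a $c>0$ such that, for every sufficiently small $\eta$, some $\xi>0$ gives*
$$\liminf_{L\to\infty}\frac1L\log\int_{\mathcal G}J\ge v(r)-\varepsilon .$$

*Proof.* Take a small $\delta>0$ with $r+\delta<W$, and let $n=\lfloor(r+\delta)L\rfloor$. Log-concavity and Lemma 1, applied at $r+\delta$ and at a larger rate below $W$, show that $V_{n-1}/V_n$ is bounded as $L\to\infty$. Under the density $J/V_n$ on $n$-tuples, Cramer's rule gives
$$E\sum_j\sqrt{(G^{-1})_{jj}}=\frac{2L\,V_{n-1}}{V_n}.$$
So, with probability at least $1/2$, this sum is at most a fixed constant times $L$. We show that every such $n$-tuple has a subset in $\mathcal G$, using four rounds of deletions.

1. Delete the points with $(G^{-1})_{jj}>K$, where $K$ is large enough that there are at most $\delta L/4$ of them. Deletion does not increase the remaining diagonal entries of the inverse Gram matrix. Hence, for any $\mu>0$, at most a fraction $K\mu$ of the eigenvalues of the new Gram matrix lie below $\mu$. That matrix therefore dominates $\mu$ times a projection of relative rank at least $1-K\mu$.

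2. Apply the restricted invertibility theorem [14]. It implies that, for $0<\theta<1$, an orthogonal projection of rank $k$ in $\mathbb R^N$ has a principal submatrix of order $\lfloor\theta^2k\rfloor$ with least eigenvalue at least $(1-\theta)^2k/N$. Take $\mu$ small and $\theta$ close to one. At most $\delta L/4$ further deletions leave a $c$-stable set, where $c$ is independent of $L$ and $\eta$.

3. Delete points independently with probability $q=\delta/(8(r+\delta))$. Take $\xi$ small, and use Lemma 5 and Markov's inequality. Some outcome deletes at most $\delta L/4$ points and leaves at most $\eta^2L$ unit intervals with ambiguous times.

4. Delete arbitrary points until $m$ remain. This creates no new ambiguous time. Indeed, if $s$ is within $\eta$ of a newly deleted point, the distance from $h_s$ to the remaining span is at least $c-\eta\|h'\|>\xi$.

By (5), it follows that
$$\frac12V_n\le\frac{(2\|h\|L)^{n-m}}{(n-m)!}\int_{\mathcal G}J .$$
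The lower limit is therefore at least $v(r+\delta)-\delta\log(2e\|h\|/\delta)$. Since $v$ is concave and finite on $(0,W)$, this tends to $v(r)$ as $\delta\to0$. ∎

**Lemma 7.** *Draw $\mathbf t$ with density proportional to $J$ on the set $\mathcal G$ of Lemma 6. For every sufficiently small $\beta>0$, the following holds with probability tending to one. If $\hat{\mathbf t}\in\mathcal G$ and $\|z(\hat{\mathbf t})-z(\mathbf t)\|\le\beta^2\sqrt L$, then all but at most $\eta L$ points of $\mathbf t$ lie within $2\eta$ of a point of $\hat{\mathbf t}$.*

*Proof.* Here $K$ and $\kappa$ denote positive constants independent of $\beta$ and $L$. Partition $\mathbb R^m$ into cubes of side $\beta$. Choose a representative from $\mathcal G$ in each cube that meets $\mathcal G$. Since the tuples are ordered, there are at most $K^L\beta^{-m}$ representatives.

Suppose $(\mathbf t,\hat{\mathbf t})$ violates the assertion, and let $(\mathbf a,\hat{\mathbf a})$ be their representatives. Then $\|z(\mathbf a)-z(\hat{\mathbf a})\|\le K\beta\sqrt L$.

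For a given $\mathbf a$, this leaves at most $K^L$ choices of $\hat{\mathbf a}$. To see this, cover $\mathcal G$ by $K^L$ cubes $Q_{\mathbf b}$. On each of them $z$ is bi-Lipschitz, so the candidates lie in a ball of radius $K\beta\sqrt L$. Such a ball meets at most $K^L$ cubes of side $\beta$.

More than $\eta L$ points of $\mathbf a$ are at distance at least $\eta$ from $\hat{\mathbf a}$. At most $c_1\eta^2L\le\eta L/2$ of them are ambiguous for $\hat{\mathbf a}$. Hence at least $\eta L/2$ columns of
$$\Gamma=(I-\Pi_{\hat{\mathbf a}})A_{\mathbf a}$$
have norm above $2\xi$. Since $\|\Gamma\|\le c_1$, the operator $\Gamma$ has $k\ge\kappa L$ singular values of size at least $\kappa$.

Expand $z$ about $\mathbf a$ and about $\hat{\mathbf a}$, using (15), and apply $I-\Pi_{\hat{\mathbf a}}$. This gives
$$\big\|(I-\Pi_{\hat{\mathbf a}})(z(\mathbf a)-z(\hat{\mathbf a}))+\Gamma(\mathbf t-\mathbf a)\big\|\le K\beta^2\sqrt L .$$
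So $\mathbf t$ lies in the product of a $k$-dimensional ball of radius $K\beta^2\sqrt L$ and an $(m-k)$-dimensional ball of radius $\beta\sqrt m$. This product depends only on $(\mathbf a,\hat{\mathbf a})$ and has volume at most $K^L\beta^{m+\kappa L}$.

By (5) and Lemma 6, the density of $\mathbf t$ is at most $K^L$. Summing over the pairs of representatives bounds the probability of a violation by $(K\beta^\kappa)^L$. For small $\beta$ this tends to zero. ∎

### D. The capacities

**Proposition 1.** *For every nonzero real $h\in L^2$ and every fixed $0<r<W$, as $\sigma\to0$,*
$$C(r)=r\log\frac1\tau+v(r)+o(1).$$
*Equivalently, (2) holds, and $4/\pi^2\le\gamma(r)\le2/\pi$. Both constants are best possible: $\gamma(r)\to2/\pi$ as $r\to0$ for every filter, and $\gamma(r)\to4/\pi^2$ as $r\uparrow2B$ for the brick-wall filter.*

*Proof.* Lemma 3 is the converse, and Lemma 1 bounds $\gamma$. The two limits are computed in the Appendix. It remains to prove achievability.

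By filtering and adding noise, the receiver can simulate any filter of smaller magnitude, in particular $\min(|H|,b)\,1_{\{|f|\le b\}}$. For large $b$, its passband has measure above $r$, and by Lemma 1 its value of $v(r)$ is close to that of $h$. We may thus assume that $H$ is bounded with bounded support.

Choose $\varepsilon,c,\eta,\xi,\beta$ in this order, as in Lemmas 6 and 7. None of them depends on $\sigma$. Form a net with one member of $\mathcal G$ from each grid cube of side $\beta^3$ that meets $\mathcal G$. The net has $e^{O(L)}$ members. Let $\hat{\mathbf t}$ be the member of greatest likelihood given $y$.

For small $\beta$, some member has its signal within $\frac12\beta^2\sqrt L$ of $z(\mathbf t)$. A member whose signal is farther than $\beta^2\sqrt L$ from $z(\mathbf t)$ beats it with probability at most $\exp(-\beta^4L/(32\sigma^2))$. So for all small $\sigma$, the conclusion of Lemma 7 applies to $\hat{\mathbf t}$ with probability tending to one.

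Round $\hat{\mathbf t}$ down to the $\eta$-grid. List all ordered tuples obtained by replacing at most $\eta L$ of its points by other grid points of $[0,L]$. The list has at most $\exp(c_1L\eta\log(1/\eta))$ entries. Because stable sets are separated by more than $6\eta$, the transmitted $\mathbf t$ lies in a listed cube whenever the conclusion of Lemma 7 holds. Lemma 4 now gives
$$\liminf_{\sigma\to0}\,[C(r)+r\log\tau]\ge v(r)-\varepsilon-c_1\eta\log(1/\eta).$$
Let $\eta\to0$ and then $\varepsilon\to0$. ∎

For the brick-wall filter with $\alpha=rT<1$ transitions per Nyquist interval, (2) reads
$$T\,C(r)=\frac\alpha2\log\frac{\gamma(r)\,\rho}{\alpha^2}-\frac{1-\alpha}2\log(1-\alpha)+o(1).$$
In particular, consider $\alpha=0.67$, which [2] singled out in connection with random telegraph signaling. No code with this STR stays within a bounded gap of the schemes of [2] at high SNR.

For the RC filter $H(f)=1/(1+2\pi if)$, the constant is fully explicit. Here $G_{ij}=\frac12e^{-|t_i-t_j|}$, so
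$$J=2^{m/2}\prod_j\sqrt{1-e^{-2(t_{j+1}-t_j)}}.$$
The Laplace transform of $\Xi$ in $L$, at the argument $q$, is a geometric series with ratio $\lambda\,\mathrm B(q/2,3/2)/\sqrt2$, where $\mathrm B$ is the beta function. Its abscissa of convergence is $p(\lambda)$. Hence, for every $r>0$,
$$C(r)=\min_{q>0}\Big[q+r\log\frac{\mathrm B(q/2,3/2)}{\sqrt2\,\tau}\Big]+o(1).$$
For this filter the integral in (3) is $\sqrt{1+\lambda}-1$, and $\mathrm B(q/2,3/2)\sim\sqrt{2\pi}\,q^{-3/2}$ for large $q$. These give the third row of Table I.

**Table I. The power factor in (2)**

| Filter | STR | $\gamma(r)$ |
|---|---|---|
| Any | $0<r<W$ | between $4/\pi^2$ and $2/\pi$ |
| Any | $r\to0$ | $2/\pi\approx0.6366$ |
| RC | $r\to\infty$ | $16/27\approx0.5926$ |
| Brick-wall | $r\uparrow2B$ | $4/\pi^2\approx0.4053$ |

We turn to the minimal inter-transition time. Define the folded spectrum and its geometric mean by
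$$S_g(u)=\frac1{T_g}\sum_{l\in\mathbb Z}\Big|H\Big(\frac{u+l}{T_g}\Big)\Big|^2,\qquad D=\exp\int_0^1\log S_g(u)\,du .$$
The Gram matrix $G_n$ of $n$ points with spacing $T_g$ is Toeplitz with symbol $S_g$. By Szegő's theorem [15], $(\det G_n)^{1/n}$ decreases to $D$.

**Proposition 2.** *Suppose $|H|$ is lower semicontinuous and $S_g(u)>0$ for every $u$. Then, as $\sigma\to0$,*
$$C_g=\frac1{T_g}\log\frac{2T_g\sqrt D}{\tau\log(1/\tau)}+o(1). \tag{17}$$

The hypotheses hold for the RC and Gaussian filters for every $T_g$. They hold for the brick-wall filter, taken with an open passband, when $T_g>T$.

*Proof.* For the converse, fix $\varepsilon>0$. Choose $n$, and then $M$, so that $\mu=1/(2M)<\varepsilon$ and $\det(G_n+\mu I)<(De^\varepsilon)^n$.

Use the slots of Lemma 3. For small $\sigma$, each holds at most one transition. Let $\mathbf a$ consist of the left endpoints of the $m$ occupied slots. Its gaps are multiples of $M\tau$, and we write them as $T_g-M\tau+u_j$ with $u_j\ge0$. By Cauchy–Schwarz and the expansion of $\det(G+\mu I)$ in principal minors,
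$$\sum_SM^{|S|}J(\mathbf a_S)\le(2M)^m(1+\mu)^{m/2}\sqrt{\det(G(\mathbf a)+\mu I)} .$$

Split $\mathbf a$ into groups of $n$ consecutive points and apply Fischer's inequality. By continuity, a group whose $u_j$ have a small sum has determinant at most $(De^\varepsilon)^n$. Every group has a bounded determinant. Thus (13) gives, for small $\sigma$,
$$e^{I_\Lambda}\le K\big(2M\sqrt D\,e^{2\varepsilon}\big)^m\exp\Big(K\sum_ju_j\Big),$$
where $K$ is independent of $\sigma$ and $L$.

Let $q$ be the main term of (17) plus $3\varepsilon/T_g$. Multiply the bound by $\exp(qL-q(a_m-a_1))\ge1$, and sum over the gaps independently. Each gap contributes at most
$$2M\sqrt D\,e^{2\varepsilon}\,\frac{e^{-q(T_g-M\tau)}}{1-e^{-(q-K)M\tau}},$$
which tends to $e^{-\varepsilon}<1$ as $\sigma\to0$. For small fixed $\sigma$, the sum over all labels is therefore $O(Le^{qL})$. Hence $C_g\le q$.

For achievability, write $|H|$ as an increasing limit of smooth, even, nonnegative functions of compact support. By compactness, their folded spectra are eventually positive everywhere. Their geometric means converge to $D$ by monotone convergence. We may thus assume that $H$ is such a function, so that $h$ is a Schwartz function.

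Put $\ell=T_g/\log(1/\tau)$ and $m=\lfloor L/(T_g+\ell)\rfloor$. Let $\mathcal G$ now consist of the $m$-tuples in $[0,L]$ with
$$0\le t_j-t_{j-1}-T_g\le\sqrt\ell,\qquad t_0=0.$$
The autocorrelation of $h$ decays rapidly, so their Gram matrices differ from $G_m$ by $O(\sqrt\ell)$ in operator norm. These tuples are therefore $c$-stable with $c$ independent of small $\ell$, and $J\ge(2\sqrt D-o(1))^m$ on $\mathcal G$.

An exponential variable of mean $\ell$, conditioned to be at most $\sqrt\ell$, has mean below $\ell$ and entropy $\log(e\ell)+o(1)$. Its typical sequences show that $\mathcal G$ has volume at least $(e\ell(1-o(1)))^m$ for large $L$.

Let $\eta$ divide $T_g$, and list all roundings $\mathbf b$ of members of $\mathcal G$. The integers $(b_j-jT_g)/\eta$ are nondecreasing and lie between $0$ and $O(m\ell/\eta)$. So the list has $e^{o(1)L}$ entries, where $o(1)$ refers to $\ell\to0$ with $\eta$ fixed. Lemma 4 gives
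$$C_g\ge\frac1{T_g+\ell}\log\frac{2e\ell\sqrt D}{\tau}-c_1\eta-o(1).$$
The first term equals the main term of (17) up to $o(1)$. Let $\eta\to0$. ∎

## IV. Conclusion and Outlook

We determined the high-SNR capacity of bipolar signaling through any square-integrable filter, for every STR below the width $W$ of the passband. Each transition carries one real degree of freedom. Drawing the transition times with density proportional to $\sqrt{\det G}$, on a well-conditioned subset, is asymptotically optimal. The explicit function $\Phi$ accounts for the filter to within 0.33 bit per transition. A minimal inter-transition time, under the conditions of Proposition 2, brings an additional double-logarithmic loss.

Several questions remain. Proposition 1 does not cover $r\ge W$, and the compactness argument in Lemma 5 gives no rate for the $o(1)$ term. For the brick-wall filter we have no closed form for $\gamma(r)$ between its two limits. Finally, Proposition 2 does not cover that filter when $T_g\le T$, the range in which scheme B1 of [2] operates.

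## Appendix: Extreme Values of the Power Factor

*Rare transitions.* By (5), $p(\lambda)\le2\|h\|\lambda$. If $h$ is supported in an interval of length $\ell$, then tuples with all gaps above $\ell$ have $J=(2\|h\|)^m$. Hence
$$V_m\ge\frac{(2\|h\|(L-m\ell))^m}{m!}\qquad(m\ell<L).$$
Taking $m=\lfloor2\|h\|\lambda L\rfloor$ shows that $p(\lambda)\sim2\|h\|\lambda$ as $\lambda\to0$. By (8), this extends to every $h\in L^2$.

By convexity, the minimizing $\lambda$ in (7) tends to zero with $r$. Therefore $v(r)=r\log(2e\|h\|/r)+o(r)$. The inequality $\log(1+u)\le u$ gives $\Phi(r)\le r\log(e\|h\|^2/r)$. Substitution in (9) yields $\liminf_{r\to0}\gamma(r)\ge2/\pi$, and Lemma 1 gives the reverse inequality.

*The brick-wall filter near the Nyquist rate.* Scale time so that $B=1/2$. For a large odd $N$, put $L'=N-N^{3/4}$ and $L=N-2N^{3/4}$. Let $k_s$ be the reproducing kernel of the $N$-dimensional space of trigonometric polynomials with period $L'$ and degree at most $(N-1)/2$. Let $V_m^*$ be the intrinsic volumes of its zonoid over one period.

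The determinant in $V_N^*$ is a Vandermonde determinant. By Dyson's integral [16], the mean of $\prod_{i<j}|\zeta_i-\zeta_j|$ over $N$ independent uniform points of the unit circle is $\Gamma(1+N/2)/\Gamma(3/2)^N$. Hence
$$V_N^*=\frac{2^N(L')^{N/2}}{N!}\,\frac{\Gamma(1+N/2)}{\Gamma(3/2)^N}=\Big(\frac{8e}\pi+o(1)\Big)^{N/2}.$$

The zonoid contains the ball of radius $1/2$, since every polynomial in that ball is bounded by one. Its surface area $2V_{N-1}^*$ is thus at most $2NV_N^*$. Log-concavity then gives $V_{N-j}^*\le N^jV_N^*$. For $\lambda=2N$ it follows that
$$\sum_m\lambda^mV_m^*\le2\lambda^NV_N^* .$$

Choose a smooth window $0\le\psi\le1$ that equals one on $[0,L]$, is supported in an interval of length $L'$, and satisfies $\psi^{(j)}=O(N^{-3j/4})$. Then $|\hat\psi(f)|=O\big(N(N^{3/4}|f|)^{-j}\big)$ for every $j$.

For $s\in[0,L]$, multiplication by $\psi$ turns the $L'$-periodic impulse train at $s$ into a single impulse. The harmonics of this train that are missing from $k_s$ lie at least $\frac12N^{-1/4}$ outside the passband. Therefore
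$$\|h_s-h*(\psi k_s)\|=O(N^{-3})$$
uniformly in $s\in[0,L]$. The map $k\mapsto h*(\psi k)$ is a contraction, so it does not increase $J$. By (6) and (7),
$$p(2N)\le\frac1L\log\big(2(2N)^NV_N^*\big)+o(1)=\log(2N)+\frac12\log\frac{8e}\pi+o(1).$$

In the inequality $v(r)\le p(2N)-r\log(2N)$, let $r\uparrow1$ and then $N\to\infty$. This gives $\limsup_{r\uparrow1}v(r)\le\frac12\log(8e/\pi)$. Since $\Phi(r)\to0$, (9) yields $\limsup_{r\uparrow1}\gamma(r)\le4/\pi^2$. Lemma 1 gives the reverse inequality.

## References

[1] L. H. Ozarow, A. D. Wyner, and J. Ziv, "Achievable rates for a constrained Gaussian channel," *IEEE Trans. Inf. Theory*, vol. 34, pp. 365–370, 1988.

[2] M. Peleg, T. Michaeli, and S. Shamai, "On information rates over a binary-input filtered Gaussian channel," *IEEE Open J. Commun. Soc.*, vol. 2, pp. 2265–2272, 2021.

[3] M. Mahvari, G. Kramer, and S. Shamai, "Probabilistic temporal shaping for level-constrained signaling on bandlimited additive white Gaussian noise channels," arXiv:2608.08044, 2026.

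[4] S. Shamai and I. Bar-David, "Upper bounds on capacity for a constrained Gaussian channel," *IEEE Trans. Inf. Theory*, vol. 35, pp. 1079–1084, 1989.

[5] N. Chayat and S. Shamai, "Bounds on the information rate of intertransition-time-restricted binary signaling over an AWGN channel," *IEEE Trans. Inf. Theory*, vol. 45, pp. 1992–2006, 1999.

[6] B. S. Clarke and A. R. Barron, "Jeffreys' prior is asymptotically least favorable under entropy risk," *J. Statist. Plann. Inference*, vol. 41, pp. 37–60, 1994.

[7] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press, 2014.

[8] P. McMullen, "Inequalities between intrinsic volumes," *Monatsh. Math.*, vol. 111, pp. 47–53, 1991.

[9] V. Jog and V. Anantharam, "A geometric analysis of the AWGN channel with a $(\sigma,\rho)$-power constraint," arXiv:1504.05182, 2015.

[10] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*. Amer. Math. Soc., 2005.

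[11] D. W. Boyd, "Schur's algorithm for bounded holomorphic functions," *Bull. London Math. Soc.*, vol. 11, pp. 145–150, 1979.

[12] A. L. McKellips, "Simple tight bounds on capacity for the peak-limited discrete-time channel," in *Proc. IEEE Int. Symp. Inf. Theory*, 2004.

[13] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," *J. Eur. Math. Soc.*, 2025.

[14] D. A. Spielman and N. Srivastava, "An elementary proof of the restricted invertibility theorem," *Israel J. Math.*, vol. 190, pp. 83–91, 2012.

[15] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. Univ. of California Press, 1958.

[16] F. J. Dyson, "Statistical theory of the energy levels of complex systems. I," *J. Math. Phys.*, vol. 3, pp. 140–156, 1962.
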